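# Sparse Circulant Block Measurement Matrices: The Trade-off Between Channels, Column Weight and Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement matrix made of sparse circulant blocks with entries 0 and ±1 is cheap to store and needs no multipliers. The usual analyses, by coherence or the restricted isometry property (RIP), certify only sparsity levels of at most the order of the column weight. This paper shows that such matrices can do much better. Consider a $W\times L$ array of $m\times m$ circulant blocks, with $L>W$, signal length $N=Lm$, and at most $d$ nonzero entries per column. The largest $K$ for which some such matrix recovers every $K$-sparse signal by $\ell_1$ minimization is $\min\{d^W,m\}$, up to rounding and a factor $(W\log N)^{O(W)}$. The upper bound is classical in coding theory. The contribution is a matching ternary construction, which is stable, robust to noise, and valid at every compression ratio. For fixed $W$ it uses $K\,\mathrm{polylog}\,N$ measurements and column weight $K^{1/W}\mathrm{polylog}\,N$, and the exponent $1/W$ is optimal. A second construction, with $\log N\cdot\mathrm{polylog}(2N/K)$ block rows, uses $K\,\mathrm{polylog}(2N/K)$ measurements and column weight $\mathrm{polylog}(2N/K)$. Both constructions are probabilistic.

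**Keywords:** compressed sensing, circulant matrix, sparse measurement matrix, null space property, expander graph

## 1 Introduction

Compressed sensing recovers a signal of length $N$ with at most $K$ nonzero entries from $M\ll N$ linear measurements [1, 2]. Matrices with independent random entries achieve this with $M=O(K\log(2N/K))$ [3], but they are expensive to store and apply.

There are two standard ways to lower the cost. The first is sparsity. Adjacency matrices of expander graphs keep the optimal order of measurements with only $O(\log(2N/K))$ ones per column [4], but have no convolution structure. The second is convolution. Random filters and partial circulant matrices are described by one sequence and need only $K\,\mathrm{polylog}\,N$ measurements [5–7], but the matrices in these guarantees are dense.

Many designs combine the two. Yue, Luo and Li [8] assemble a ternary matrix from cyclic shifts of a sparse Toeplitz block. They use the Gerschgorin theorem to argue for the RIP at orders below the square root of the number of random taps. Quasi-cyclic parity-check matrices have been studied for the same purpose [9, 10]. In all these guarantees $K$ is at most of the order of the column weight $d$. A sharper RIP analysis cannot change this, because the RIP itself forces $d=\Omega(K)$ when $N\ge 6M$ (see [11] and Section 4.2).

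The circulant structure imposes a much weaker restriction. By an argument of MacKay and Davey [12], extended by Smarandache and Vontobel [13], a matrix with $W$ rows of circulant blocks and more than $W$ block columns has a null vector with at most $(W+1)d^W$ nonzero entries. For work on attaining the corresponding distance bound for codes, see [14]. Panteleev and Kalachev [15] obtained binary quasi-cyclic low-density codes of constant rate and linear distance with $O(\log N)$ block rows. These results leave open whether real signals of sparsity near $d^W$ can be recovered stably from nearly $K$ measurements at an arbitrary compression ratio.

This paper proves that they can. For fixed $W$, column weight $K^{1/W}\mathrm{polylog}\,N$ suffices with $K(\log N)^{O(W)}$ measurements (Theorem 1). Thus, up to logarithms, a second block row reduces the necessary weight from $K$ to $\sqrt K$, and a third reduces it to $K^{1/3}$. With polylogarithmically many block rows, the column weight and the ratio $M/K$ are both polylogarithmic in $N/K$ (Theorem 2). To my knowledge, no earlier result reaches the exponent $1/W$ for fixed $W\ge2$ at arbitrary compression ratios with nearly linear measurements.

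Several ideas come from earlier work. Placing small measurement matrices at the vertices of an expander follows [16, 17], and using $W$ directions is related to tensor product constructions [18]. The main additional ingredient is a highly unbalanced expander invariant under cyclic shifts (Lemma 2). Its hashing step followed by an expander step is in the spirit of the zig-zag product [19]. Trying all scales is a device from disperser constructions [20], and the Fourier estimate is of Alon–Roichman type [21].

## 2 Design and Construction of the Sparse Circulant Block Matrices

Write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1:** A matrix has *format* $(W,L,m)$ if

$$\mathbf\Phi=\begin{bmatrix}\mathbf H_{1,1}&\cdots&\mathbf H_{1,L}\\ \vdots&&\vdots\\ \mathbf H_{W,1}&\cdots&\mathbf H_{W,L}\end{bmatrix},\qquad \mathbf H_{i,j}(t',t)=h_{ij}(t'-t),\quad t,t'\in\mathbb Z_m. \tag{1}$$

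It has $M=Wm$ rows and $N=Lm$ columns. A block row is called a *channel*, and the nonzero values of the filters $h_{ij}$ are called *taps*. The *column weight* is the largest number of nonzero entries in a column.

For $x=(x_1,\dots,x_L)$, channel $i$ outputs the sum of cyclic convolutions $y_i=\sum_j h_{ij}*x_j$. A matrix of column weight $d$ is specified by at most $Ld$ taps. Permuting rows and columns turns (1) into an $m\times m$ circulant arrangement of $W\times L$ blocks, so the definition also covers the outer circulant layout of [8].

Both constructions start from *shift sets* $T_j\subseteq[b]\times\mathbb Z_m$, $j\in[L]$. For $S\subseteq[L]\times\mathbb Z_m$ put

$$\Gamma(S)=\{(\beta,t+c):(j,t)\in S,\ (\beta,c)\in T_j\}. \tag{2}$$

When $b=1$, the label $\beta$ is omitted. The shift sets and the signs used below are chosen in Section 3. Let $e_c$ denote the unit impulse at $c\in\mathbb Z_m$.

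**Construction A (few channels).** Take $b=1$ and an integer $q$ with $7q^W\le m$. Channel $i$ uses the step and progression

$$a_i=q^{i-1},\qquad F_i=\{0,a_i,\dots,(q-1)a_i\}\subseteq\mathbb Z_m.$$

Choose a maximal subset $T_{ij}\subseteq T_j$ whose translates $c+F_i$ are pairwise disjoint. By maximality,

$$T_j\subseteq T_{ij}+F_i-F_i. \tag{3}$$

Given a sign sequence $g_{j,c}$ of length $q$ for each $j$ and $c\in T_j$, set

$$h_{ij}=\sum_{c\in T_{ij}}\ \sum_{s=0}^{q-1}g_{j,c}(s)\,e_{c+sa_i}. \tag{4}$$

Each filter consists of disjoint bursts of $q$ equally spaced signs, so the matrix is ternary.

**Construction B (many channels).** Take a sign matrix $\mathbf E$ with $r$ rows. For each $\beta\in[b]$, assign distinct columns $E_{\beta,j,c}$ of $\mathbf E$ to the pairs $(j,c)$ with $(\beta,c)\in T_j$. The $W=br$ channels are indexed by $(\beta,\rho)\in[b]\times[r]$, and

$$h_{(\beta,\rho),j}=\sum_{c:\,(\beta,c)\in T_j}E_{\beta,j,c}(\rho)\,e_c. \tag{5}$$

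This matrix is also ternary.

## 3 Recovery Conditions of the Proposed Matrices

### 3.1 Proof Method Based on Expansion and Local Isometry

**Definition 2:** A matrix $\mathbf\Phi$ has the *null space property* $\mathrm{NSP}(K,\gamma)$ if, for every vector $x$ and every set $S$ of at most $K$ coordinates,

$$\|x_S\|_1\le\tfrac14\|x\|_1+\gamma\|\mathbf\Phi x\|_2. \tag{6}$$

The *restricted isometry constant* $\delta_s(\mathbf B)$ is the largest operator norm of a principal submatrix of $\mathbf B^T\mathbf B-\mathbf I$ of order at most $s$.

Let $\sigma_K(x)$ be the $\ell_1$ distance from $x$ to the set of $K$-sparse vectors. The following consequence of (6) is standard.

**Lemma 1:** Suppose $\mathbf\Phi$ has $\mathrm{NSP}(K,\gamma)$ and $\|y-\mathbf\Phi x\|_2\le\varepsilon$. Every minimizer $\hat x$ of $\|x'\|_1$ subject to $\|y-\mathbf\Phi x'\|_2\le\varepsilon$ satisfies

$$\|\hat x-x\|_1\le4\sigma_K(x)+8\gamma\varepsilon.$$

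*Proof.* Let $v=\hat x-x$, and let $S$ index the $K$ largest entries of $x$ in magnitude. From $\|\hat x\|_1\le\|x\|_1$ we get $\|v\|_1\le2\|v_S\|_1+2\sigma_K(x)$. Apply (6) to $v$ and use $\|\mathbf\Phi v\|_2\le2\varepsilon$. ∎

To prove (6), the outputs are divided into small cells, within which an RIP of low order holds. Each coordinate of $S$ is then assigned to one cell that it feeds, with no cell overloaded. Hall's theorem reduces this assignment to an expansion estimate. Lemmas 2 and 3 supply the expansion, and Lemmas 4 and 5 supply the local estimates.

**Lemma 2:** Let $L\ge b\ge1$ and $m\ge1$ be integers, and put

$$\Delta=\lceil\log_2(L/b)\rceil+1,\qquad D=12\Delta^2,\qquad\theta=1+\frac{\ln(2m)}b.$$

There are shift sets with the following properties.

1. Every $T_j$ has at most $D$ elements. For each $\beta$, at most $D2^{\Delta+1}$ pairs $(j,c)$ satisfy $(\beta,c)\in T_j$.
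2. Every $S\subseteq[L]\times\mathbb Z_m$ satisfies

$$|\Gamma(S)|\ge2^{-12}\min\Big\{bm,\ \frac{|S|}{\Delta\theta}\Big\}. \tag{7}$$

*Proof.* Put $L'=2^{\Delta+1}b\ge4L$ and $u=12\Delta$. For each level $s\in\{0,\dots,\Delta-1\}$, put $w=2^{s+2}$ and $n=bw$. Then $n$ divides $L'$. Steps 1 and 2 are carried out separately at each level.

*Step 1: hash functions.* We find maps $f_{s,1},\dots,f_{s,u}:[L']\to[b]\times[w]$, each taking all values equally often, such that

$$\sum_{\alpha=1}^u|f_{s,\alpha}(J)|\ge\frac{u|J|}4\qquad\text{whenever }|J|\le n/4. \tag{8}$$

Choose these balanced maps independently and uniformly. Fix $J$ of size $v\le n/4$ and reveal its $uv$ hash values one at a time. A value already taken by a map has fewer remaining preimages than an unused value. Hence each revealed value repeats an earlier value of the same map with conditional probability at most $v/n$.

Failure of (8) requires more than $3uv/4$ repeats. Its probability is therefore at most

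$$2^{uv}(v/n)^{3uv/4}\le(v/n)^{uv/4}.$$

There are at most $(eL'/v)^v$ sets of size $v$, and

$$\frac{eL'}v\Big(\frac vn\Big)^{u/4}=\frac{eL'}n\Big(\frac vn\Big)^{3\Delta-1}\le e\,2^{\Delta-1}4^{1-3\Delta}\le\frac e{16}.$$

Since $\sum_{v\ge1}(e/16)^v<1$, suitable maps exist.

*Step 2: a table of shifts.* Choose $c_s(\beta,v)\in\mathbb Z_m$ independently and uniformly for $(\beta,v)\in[b]\times[w]$. For a nontrivial character $\chi$ of $\mathbb Z_m$, put $Z_\beta(\chi)=\sum_v\chi(c_s(\beta,v))$. Hoeffding's inequality, applied to the real and imaginary parts, gives

$$\Pr(|Z_\beta|^2>\lambda w)\le4e^{-\lambda/4}.$$

Integrating gives $\mathbb E\exp(|Z_\beta|^2/(8w))\le5$. By independence and Markov's inequality, $\sum_\beta|Z_\beta|^2$ exceeds $8w(b\ln5+\ln(2m))$ with probability at most $1/(2m)$. We can thus fix a table with

$$\sum_{\beta=1}^b|Z_\beta(\chi)|^2\le13\,n\theta\qquad\text{for all nontrivial }\chi. \tag{9}$$

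*Step 3: the shift sets.* Let $T_j$ consist of all pairs $(\beta,c_s(\beta,v))$ such that $(\beta,v)=f_{s,\alpha}(j)$ for some $s$ and $\alpha$. There are $u\Delta=D$ maps, and each sends exactly $L'/b=2^{\Delta+1}$ indices to a given label. This proves property 1.

*Step 4: expansion.* Let $S$ be nonempty and put $J_t=\{j:(j,t)\in S\}$. Give $t$ level $0$ if $1\le|J_t|\le b$, and level $s\ge1$ if $2^{s-1}b<|J_t|\le2^sb$. Every nonempty $J_t$ has a level, because $L\le2^{\Delta-1}b$. So for some $s$, the set $X$ of positions of level $s$ satisfies

$$\omega:=\sum_{t\in X}|J_t|\ge|S|/\Delta.$$

At this level $|J_t|\le n/4$. Summing (8) over $t\in X$ shows that, for some $\alpha$, the set

$$Y=\{(t,f_{s,\alpha}(j)):t\in X,\ j\in J_t\}$$

has at least $\omega/4$ elements. The map $\psi(t,\beta,v)=(\beta,t+c_s(\beta,v))$ sends $Y$ into $\Gamma(S)$.

If $s=0$, then $\psi$ is at most four-to-one. Hence $|\Gamma(S)|\ge\omega/16$, and (7) follows.

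If $s\ge1$, then $|J_t|>n/8$ on $X$, so $n|X|\le8\omega$. Let $\mu(\beta,t')$ count the preimages of $(\beta,t')$ under $\psi$ in the whole set $X\times[b]\times[w]$. For fixed $\beta$, this function is the convolution of $1_X$ with $\sum_v e_{c_s(\beta,v)}$. Parseval's identity and (9) give

$$\sum\mu^2\le\frac{n^2|X|^2}{bm}+13n\theta|X|\le\frac{64\omega^2}{bm}+104\,\theta\omega.$$

By the Cauchy–Schwarz inequality,

$$\frac{\omega^2}{16}\le\Big(\sum_{\psi(Y)}\mu\Big)^2\le|\Gamma(S)|\sum\mu^2.$$

Therefore $|\Gamma(S)|\ge\frac1{32}\min\{bm/64,\ \omega/(104\theta)\}$, which implies (7). ∎

The next lemma says that a small set cannot be nearly invariant in all $W$ directions. It is a case of Ruzsa's sumset inequality [22]. The short proof uses the entropy inequality of Kaimanovich and Vershik [23].

**Lemma 3:** If $q^W\le m$ and $X\subseteq\mathbb Z_m$ is nonempty, then

$$\frac1W\sum_{i=1}^W|X+F_i|\ge q\,|X|^{1-1/W}. \tag{10}$$

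*Proof.* Let $Y,U_1,\dots,U_W$ be independent and uniform on $X,F_1,\dots,F_W$. Uniqueness of base-$q$ expansions gives $H(\sum_iU_i)=W\ln q$, where $H$ is Shannon entropy. For independent $Y,U,V$, the data processing inequality $I(U;Y+U+V)\le I(U;Y+U)$ reads

$$H(Y+V+U)-H(Y+V)\le H(Y+U)-H(Y).$$

Adding the $U_i$ one at a time gives

$$W\ln q\le H\Big(Y+\sum_iU_i\Big)\le\sum_i\ln|X+F_i|-(W-1)\ln|X|.$$

The inequality of arithmetic and geometric means yields (10). ∎

Two published RIP results are needed.

* **(R1)** [6, Theorem 1.1]. Take any fixed set of $r$ rows of an $\nu\times\nu$ circulant matrix generated by independent uniform signs, and divide by $\sqrt r$. If $r\ge C\delta^{-2}s\ln^2s\,\ln^2\nu$, then $\delta_s\le\delta$ with probability at least $1-\nu^{-\ln\nu\,\ln^2s}$.
* **(R2)** [3]. If $r\ge Ck\ln(2n)$, there is an $r\times n$ sign matrix $\mathbf E$ with $\delta_{2k}(\mathbf E/\sqrt r)\le1/10$.

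**Lemma 4:** There is an absolute constant $C_1$ with the following property. Suppose $k\ge2$ and $q\ge C_1k\ln^4(2nq)$. Then there are sign sequences $g_1,\dots,g_n$ on $\{0,\dots,q-1\}$, extended by zero to $\mathbb Z$, for which the matrix

$$\mathbf B\big(v,(p,t)\big)=q^{-1/2}g_p(v-t),\qquad0\le v<7q,\quad p\in[n],\quad0\le t<6q,$$

satisfies $\delta_{2k}(\mathbf B)\le1/10$.

*Proof.* Let $\nu=13qn$ and take independent uniform signs $\epsilon_i$, $i\in\mathbb Z_\nu$. The indices $13qp+s$, with $p\in[n]$ and $-6q<s<7q$, are distinct modulo $\nu$. Put $g_p(s)=\epsilon_{13qp+s}$ for $0\le s<q$, and define a matrix of the same size as $\mathbf B$ by

$$\mathbf P\big(v,(p,t)\big)=(7q)^{-1/2}\epsilon_{13qp+v-t}.$$

This is a column submatrix of a partial circulant matrix as in (R1). Since $\delta_{2k}(\mathbf P)\le2k\le\nu$ always holds, (R1) with $\delta=1/100$ gives, for large $C_1$,

$$\mathbb E\,\delta_{2k}(\mathbf P)\le\tfrac1{100}+\nu^{1-\ln\nu}\le\tfrac1{70}.$$

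Both $\mathbf B$ and $\mathbf P$ have unit columns. Each off-diagonal entry of $\mathbf P^T\mathbf P$ is a sum of products of two distinct signs, divided by $7q$. Conditional expectation given the $g_p$ keeps exactly those products whose two factors both belong to these sequences. Hence

$$\mathbf B^T\mathbf B-\mathbf I=7\,\mathbb E[\mathbf P^T\mathbf P-\mathbf I\mid g_1,\dots,g_n].$$

Jensen's inequality gives $\mathbb E\,\delta_{2k}(\mathbf B)\le1/10$, so some choice of signs works. ∎

Now let $a\in\mathbb Z_m$ have additive order at least $7q$. Order each coset of $\langle a\rangle$ cyclically by steps of $a$. Cut it into runs of length $q$, and attach the remainder to the last run. These runs are the *cells* of step $a$. Each has between $q$ and $2q-1$ elements and two distinct neighbouring cells.

**Lemma 5:** Let $g_p$ be as in Lemma 4. For $z\in\mathbb R^{[n]\times\mathbb Z_m}$ put

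$$y(t)=\sum_{p=1}^n\sum_{s=0}^{q-1}g_p(s)\,z(p,t-sa).$$

If $U\subseteq[n]\times\mathbb Z_m$ has at most $\kappa$ elements in $[n]\times I$ for every cell $I$, then

$$\|z_U\|_1\le2\sqrt{\kappa/k}\,\|z\|_1+3\sqrt{|U|/q}\,\|y\|_2. \tag{11}$$

*Proof.* Let $\mathbf A$ be the matrix of $z\mapsto y/\sqrt q$, and put $F=\{0,a,\dots,(q-1)a\}$. Column $(p,t)$ is supported on $t+F$. Write $I'\sim I$ if $I'$ is $I$ or one of its neighbours.

The three cells $I'\sim I$ form a run of length less than $6q$. Because $a$ has order at least $7q$, their columns form a column submatrix of $\mathbf B$, apart from zero rows. The columns of every other cell have supports disjoint from $I+F$.

Let $z_I$ be the restriction of $z$ to $[n]\times I$. Split it into groups $z_I^0,z_I^1,\dots$ of $k$ entries in decreasing order of magnitude, with the last group possibly shorter. Every entry of a later group is at most the mean magnitude of the preceding group, so

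$$\sum_{l\ge1}\|z_I^l\|_2\le\xi_I:=\|z_I\|_1/\sqrt k.$$

Put

$$\phi_I=\|z_I^0\|_2+\xi_I\ge\|z_I\|_2,\qquad\zeta_I=\|y_{I+F}\|_2/\sqrt q.$$

For $I'\sim I$, Lemma 4 gives

$$\big|\langle\mathbf Az_I^0,\mathbf Az_{I'}^l\rangle-\langle z_I^0,z_{I'}^l\rangle\big|\le\tfrac1{10}\|z_I^0\|_2\|z_{I'}^l\|_2.$$

Sum over $I'\sim I$ and $l\ge0$. Since $\mathbf Az_I^0$ is supported on $I+F$ and has norm at most $1.05\|z_I^0\|_2$, we obtain

$$\|z_I^0\|_2^2\le1.05\,\|z_I^0\|_2\,\zeta_I+\tfrac1{10}\|z_I^0\|_2\sum_{I'\sim I}\phi_{I'}.$$

Let $\mathbf Q$ be the zero-one matrix of the relation $\sim$. Then, entrywise,

$$\phi\le\xi+1.05\,\zeta+\tfrac1{10}\mathbf Q\phi.$$

The matrix $\mathbf Q$ is nonnegative and has norm at most $3$ on both $\ell_1$ and $\ell_2$. Iteration gives $\phi\le\mathbf R\xi+1.05\,\mathbf R\zeta$, where $\mathbf R=\sum_{l\ge0}(\mathbf Q/10)^l$ has norm at most $10/7$ on both spaces.

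We have $\|\xi\|_1=\|z\|_1/\sqrt k$. Each position lies in at most two of the sets $I+F$, so $\|\zeta\|_2\le\sqrt{2/q}\,\|y\|_2$. With $u_I=|U\cap([n]\times I)|$, it follows that

$$\|z_U\|_1\le\sum_I\sqrt{u_I}\,\phi_I\le\sqrt\kappa\,\|\mathbf R\xi\|_1+1.05\sqrt{|U|}\,\|\mathbf R\zeta\|_2.$$

This implies (11). ∎

The same calculation with a single cell and no neighbours shows that any matrix $\mathbf B$ with $\delta_{2k}(\mathbf B)\le1/10$ satisfies

$$\|z\|_2\le2\|z\|_1/\sqrt k+3\|\mathbf Bz\|_2. \tag{12}$$

### 3.2 Recovery Condition for Few Channels

**Theorem 1:** There is an absolute constant $C_0\ge1$ with the following property. Let $W,L,m,K$ be positive integers, let $N=Lm$ and $\ell\ge\ln(2N)$, and put

$$q=\big\lceil C_0W^2\ell^{10}K^{1/W}\big\rceil.$$

If $m\ge7q^W$, there is a matrix of format $(W,L,m)$ with entries in $\{0,\pm1\}$ and column weight

$$d\le CW\ell^2q\le C'W^3\ell^{12}K^{1/W}$$

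that has $\mathrm{NSP}(K,3\sqrt{K/q})$. Here $C$ and $C'$ are absolute constants.

*Proof.* *Step 1: parameters.* Take the shift sets of Lemma 2 with $b=1$. Then $\Delta,\theta\le C\ell$ and $D\le C\ell^2$. Put

$$\kappa=\big\lceil5\cdot2^{12}\Delta\theta K^{1/W}\big\rceil,\qquad k=64W^2D^2\kappa\le CW^2\ell^6K^{1/W}.$$

There are $n\le LD$ pairs $p=(j,c)$ with $c\in T_j$. Since $q\le m$, we have $\ln(2nq)\le\ln(2ND)\le C\ell$, with a constant independent of $C_0$. Lemma 4 therefore applies when $C_0$ is large enough. Use its sign sequences in Construction A. The column weight is at most $WDq$, as required.

*Step 2: small sets reach many cells.* Each $a_i$ has order at least $m/a_i\ge7q$, so channel $i$ has a partition into cells of step $a_i$. Join a coordinate $(j,t)$ to a cell $I$ of channel $i$ if $t+c\in I$ for some $c\in T_{ij}$. We claim that every set $S$ of at most $K$ coordinates is joined to at least $|S|/\kappa$ cells.

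Put $S_j=\{t:(j,t)\in S\}$, and let $S+F_i$ denote translation in the second coordinate. Apply Lemma 3 to each nonempty $S_j$ and use $|S_j|\le K$. This gives

$$\frac1W\sum_i|S+F_i|\ge qK^{-1/W}|S|.$$

Fix $i$ with $|S+F_i|\ge qK^{-1/W}|S|$. Since $q\ge K^{1/W}$, we have $qK^{-1/W}|S|\le q^W\le m$. Definition (2) commutes with translations, so (7) yields

$$|\Gamma(S)+F_i|=|\Gamma(S+F_i)|\ge\frac{q|S|}{2^{12}\Delta\theta K^{1/W}}\ge\frac{5q|S|}\kappa. \tag{13}$$

By (3), the set $\Gamma(S)+F_i$ is covered by the sets $I+F_i+F_i-F_i$, where $I$ ranges over the cells of channel $i$ joined to $S$. Each of these sets has at most $5q$ elements. The claim follows from (13).

*Step 3: assignment.* Fix $S$ with $|S|\le K$. Step 2 applies to all its subsets. Hall's theorem, with $\kappa$ copies of each cell, assigns every element of $S$ to a cell joined to it, with at most $\kappa$ elements per cell.

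If $(j,t)$ is assigned to a cell $I$ of channel $i$, choose $c\in T_{ij}$ with $t+c\in I$, and place $((j,c),t+c)$ in a set $U_i$. Distinct coordinates give distinct elements. Hence $\sum_i|U_i|=|S|$, and each $U_i$ satisfies the hypothesis of Lemma 5.

*Step 4: the null space inequality.* Given $x$, define

$$z^{(i)}\big((j,c),t\big)=\begin{cases}x_j(t-c),&c\in T_{ij},\\0,&c\in T_j\setminus T_{ij}.\end{cases}$$

Then $\|z^{(i)}\|_1\le D\|x\|_1$ and $\|x_S\|_1=\sum_i\|z^{(i)}_{U_i}\|_1$. By (4), the vector $y$ associated with $z^{(i)}$ in Lemma 5 is exactly the output $y_i$ of channel $i$. Summing (11) and applying the Cauchy–Schwarz inequality gives

$$\|x_S\|_1\le2WD\sqrt{\kappa/k}\,\|x\|_1+\frac3{\sqrt q}\sum_i\sqrt{|U_i|}\,\|y_i\|_2\le\frac14\|x\|_1+3\sqrt{\frac Kq}\,\|\mathbf\Phi x\|_2.$$

This is (6). ∎

After $\mathbf\Phi$ is divided by $\sqrt d$, its columns have norm at most one and its noise constant is $O(\ell\sqrt{WK})$. For fixed $W$ and $\ell=\ln(2N)$, this is within one logarithm of the usual Gaussian bound $O(\sqrt K)$.

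### 3.3 Recovery Condition for Many Channels

**Theorem 2:** Let $m\ge1$, $b=\lceil\ln(2m)\rceil$ and $L\ge b$ be integers. Put $K=bm$, $N=Lm$ and $\Delta=\lceil\log_2(N/K)\rceil+1$. There are an integer $r\le C\Delta^6$ and a ternary matrix of format $(br,L,m)$ that has $\mathrm{NSP}(K,3\sqrt{K/r})$ and satisfies

$$W\le C\Delta^6\ln(2K),\qquad M\le CK\Delta^6,\qquad d\le C\Delta^8.$$

*Proof.* Take the shift sets of Lemma 2. Here $\theta\le2$, so every set $S$ with $|S|\le K$ satisfies $|\Gamma(S)|\ge|S|/\kappa$, where $\kappa=2^{13}\Delta$. Put $k=64D^2\kappa\le C\Delta^5$ and $n=D2^{\Delta+1}$.

By (R2), there is an $r\times n$ sign matrix $\mathbf E$ with $r\le C\Delta^6$ and $\delta_{2k}(\mathbf E/\sqrt r)\le1/10$. Property 1 of Lemma 2 shows that it has enough columns for Construction B. That construction gives $W=br$, $M=Kr$ and $d\le Dr$.

For $(\beta,t)\in[b]\times\mathbb Z_m$, let $z_{\beta,t}\in\mathbb R^n$ have the entry $x_j(t-c)$ at the position of the column $E_{\beta,j,c}$, and zeros at unassigned positions. By (5), the $r$ outputs with label $\beta$ at position $t$ form the vector $\mathbf Ez_{\beta,t}$. Moreover,

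$$\sum_{\beta,t}\|z_{\beta,t}\|_1\le D\|x\|_1.$$

Fix $S$ with $|S|\le K$. Hall's theorem assigns each coordinate in $S$ to a vector $z_{\beta,t}$ in which it appears, with loads $u_{\beta,t}\le\kappa$. Applying (12) to $\mathbf E/\sqrt r$ gives

$$\|x_S\|_1\le\sum_{\beta,t}\sqrt{u_{\beta,t}}\,\|z_{\beta,t}\|_2\le2D\sqrt{\kappa/k}\,\|x\|_1+3\sqrt{K/r}\,\|\mathbf\Phi x\|_2.$$

The first coefficient equals $1/4$. ∎

Other values of $K\le N$ are covered by rounding $K$ up to the form $m\lceil\ln(2m)\rceil$ and padding the signal with zeros. This changes $K$ and $N$ by bounded factors.

## 4 Performance Analysis of the Matrices

### 4.1 The Limit Imposed by Circulant Structure

The next lemma is the determinant argument of [12, 13], written over the real numbers.

**Lemma 6:** Let a real matrix have format $(W,L,m)$. Suppose $W+1$ of its block columns have column weight at most $d$, where $d\ge1$. Then it has a nonzero null vector with at most $(W+1)\min\{d^W,m\}$ nonzero entries.

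*Proof.* Regard these block columns as a $W\times(W+1)$ matrix over the commutative ring $\mathbb R[X]/(X^m-1)$. Let $r\le W$ be the largest order of a nonzero minor, with the empty minor equal to $1$. Take such a minor and adjoin one further column.

The signed $r\times r$ minors of the resulting $r\times(r+1)$ array form a nonzero vector. Its product with any row is a determinant of order $r+1$. This vanishes, either because a row is repeated or by the choice of $r$. Extending by zero gives a null vector.

The number of nonzero coefficients of a polynomial is subadditive and submultiplicative. Expanding a minor therefore shows that it has at most $d^r$ nonzero coefficients, and it also has at most $m$. ∎

A null vector with at most $2K$ nonzero entries is a difference of two $K$-sparse signals that no decoder can distinguish. Combining this with Theorem 1 gives the trade-off.

**Theorem 3:** Let $L>W\ge1$, $m\ge1$ and $d\ge1$ be integers, and put $N=Lm$. Let $K^*$ be the largest $K$ for which some ternary matrix of format $(W,L,m)$ and column weight at most $d$ recovers every $K$-sparse signal by $\ell_1$ minimization. Then

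$$\left\lfloor\frac{\min\{d^W,m\}}{\big(CW^3\ln^{12}(2N)\big)^W}\right\rfloor\le K^*<\frac{W+1}2\min\{d^W,m\}. \tag{14}$$

The upper bound holds for arbitrary real taps and arbitrary decoders.

*Proof.* The upper bound follows from Lemma 6. Let $K$ be the left side of (14), and assume $K\ge1$. Take $\ell=\ln(2N)$. If $C$ is large enough, the integer $q$ of Theorem 1 satisfies $7q^W\le m$, and the column weight in that theorem is at most $d$. Lemma 1 then gives exact recovery. ∎

The obstruction also controls the total number of taps. Since $W+1\le2^W$, Lemma 6 shows that if all $K$-sparse signals can be distinguished, then all but at most $W$ block columns have weight greater than $K^{1/W}/2$. Thus at least $(L-W)K^{1/W}/2$ taps are needed. For fixed $W$, Theorem 1 matches this up to a factor $O(\log^{12}N)$.

### 4.2 Consequences and Comparison

The factor lost in (14) grows with $W$. If slightly more measurements are allowed, the column weight is nearly optimal for all $W$ at once.

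**Corollary 1:** Let $1\le K\le N$, $W\ge1$, $0<\eta\le1$ and $\ell=\ln(4N)$. After padding the signal to length at most $2N$, there is a ternary circulant block matrix with at most $W$ channels that has $\mathrm{NSP}(K,3\sqrt K)$ and satisfies

$$M\le C\ell^{12}K^{1+\eta},\qquad d\le(C\ell)^{C/\eta}K^{1/W}.$$

*Proof.* Put $\lambda=28C_0\ell^{12}$ and

$$W_0=\min\big\{W,\ \max\{1,\lfloor\eta\ln K/\ln\lambda\rfloor\}\big\}\le\ell.$$

Take $q$ from Theorem 1 for $W_0$ channels, and let $m=7q^{W_0}$. Then $W_0m\le K\lambda^{W_0}\le\lambda K^{1+\eta}$. If $m\ge N$, use the identity matrix. Otherwise pad to the next multiple of $m$ and apply Theorem 1. The weight is at most $C\ell^{15}K^{1/W_0}$, and $K^{1/W_0}\le\max\{K^{1/W},\lambda^{2/\eta}\}$. ∎

At a fixed measurement rate, the logarithmic losses disappear.

**Corollary 2:** Fix $0<\alpha<1$. For infinitely many $N$ there is a ternary circulant block matrix with $M\le\alpha N$, column weight $O_\alpha(1)$, and $O_\alpha(\log N)$ channels and taps, that has the null space property of order $\Omega_\alpha(N)$. At bounded column weight, $\Omega(\log N)$ channels are necessary for such a matrix.

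*Proof.* In Theorem 2 take $L=Rb$, with a constant integer $R$ so large that $C\Delta^6/R\le\alpha$. For necessity, (14) gives $2K<(W+1)d^W\le(2d)^W$. ∎

Corollary 2 is a real, stable counterpart of the coding result in [15]. Theorem 2 extends it to arbitrary compression ratios.

These results lie outside the reach of a global RIP analysis. Suppose a matrix with column weight $d$ has $\delta_K\le1/2$. Any $K$ entries of a row have squared sum at most $3/2$, so a row with $w$ nonzero entries has squared norm at most $\frac32(1+w/K)$. Every column has squared norm at least $1/2$. Hence

$$\frac N2\le\frac32\Big(M+\frac{Nd}K\Big),$$

and $N\ge6M$ forces $d\ge K/6$. Construction A uses the RIP only within three neighbouring cells, at order about $K^{1/W}$.

**Table 1.** Costs of uniform recovery, omitting factors polylogarithmic in $N$

| Matrix | Convolution structure | Measurements | Column weight | Nonzero coefficients in the direct description |
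|---|---|---|---|---|
| Independent signs [3] | No | $K$ | $K$ | $NK$ |
| Random expander [4] | No | $K$ | $1$ | $N$ |
| Partial circulant [6, 7] | Yes | $K$ | $K$ | $N$ |
| Theorem 1, fixed $W$ | Yes | $K$ | $K^{1/W}$ | $NK^{1/W-1}$ |
| Theorem 2 | Yes | $K$ | $1$ | $N/K$ |

## 5 Conclusion

For a fixed number $W$ of channels, the best compressive circulant block matrices with block size $m$ and column weight $d$ recover sparsity $\min\{d^W,m\}$, up to logarithmic factors. Ternary taps and $\ell_1$ minimization attain this limit with stability and robustness to noise. With polylogarithmically many channels, polylogarithmic column weight and nearly linear measurements are achieved together.

The results are asymptotic existence theorems for signals sparse in the coordinate basis, and their logarithmic exponents are too large to predict performance at practical sizes. Three questions are left open: whether the logarithmic exponent in the number of measurements in Theorem 1 can be made independent of $W$, whether Theorem 2 can reach $O(K\log(2N/K))$ measurements, and whether taps placed independently at random obey the same trade-off.
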